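# Asymptotic Optimality of Modified Full Cross-validation for Selecting Nonlinear Regression Models, Outside a Small Set of Noise Levels

Claude

*Autonomous unpublished manuscript*

**Summary.** Full cross-validation was designed for nonlinear regression, but Droge proved its asymptotic optimality only for linear models. We give two modifications that work for nonlinear least squares. Under normal errors the candidate models may be arbitrary closed sets. If the smallest loss tends to zero slowly enough and, for unknown variance, no model is nearly saturated, the ratio of the selected loss to the smallest loss tends to one in probability, except at a set of noise levels of vanishing measure. There is no exceptional set when the best model is convex or its loss is suitably concentrated, while in general no selection rule can avoid one. For models with small leverage and entropy, the result for most noise levels extends to heteroscedastic subexponential errors.

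*AMS subject classifications:* Primary 62J02; secondary 62G08.

*Key words:* Full cross-validation, nonlinear least squares, model selection, oracle inequality, asymptotic optimality.

## 1 Introduction

Deleting an observation can leave a nonlinear regression model without a prediction at the deleted design point. For this reason Bunke, Droge and Polzehl (1995) and Droge (1996) introduced full cross-validation (FCV), which replaces the observation by its fitted value. Droge (1999) showed that, among linear models with vanishing leverages, FCV is asymptotically optimal in the sense of Shibata (1981) and Li (1987): the loss of the selected fit is asymptotically the smallest loss in the list. The nonlinear case, which had motivated the criterion, was left untreated.

The obstacle is that a least squares fit over a nonconvex model can jump as the data vary. The jumps contribute to overfitting, but derivatives of the fit do not detect them (Hansen and Sokol, 2014). Larger perturbations of the data do detect them. However, they assess a fit to the perturbed data, which may be far from the fit that is finally reported.

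We show that these two fits need not be close. For every model, the least squares loss is nondecreasing in the amplitude of the errors, and it is determined by the way in which the residual sum of squares depends on that amplitude. The residual sum of squares is stable even when the fit is not. This yields a criterion that never seriously underestimates a loss. It seriously overestimates the smallest loss only if that loss increases sharply just above the actual noise level, and a monotone function can do so only rarely.

For normal errors and exact least squares fits we obtain an oracle inequality with leading constant arbitrarily close to one, relative to the smallest loss at a slightly larger noise level. No convexity, smoothness or stability is assumed. Asymptotic optimality follows at most noise levels, under conditions close to those of the linear theory. An example shows that the words "at most noise levels" cannot be deleted, whatever rule is used. For other error distributions we need bounds on leverage and entropy.

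Section 2 defines the criteria, Section 3 states the results, and Section 4 compares them with earlier work. All proofs are in the Appendix.

## 2 Full Cross-validation for Nonlinear Models

Consider observations
$$y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i=\sigma e_i,\qquad i=1,\dots,n,\tag{1}$$
at fixed design points, where the $e_i$ are independent with mean zero. Put $\mu=(f(x_1),\dots,f(x_n))^T$. The design, $f$, $\sigma$ and the finite list $M_n$ of models may all depend on $n$. It is therefore only a choice of units to take $\sigma\in[1,2]$. The criteria do not use this normalization.

A model $m\in M_n$ is any nonempty family of functions. Let $K_m\subseteq\mathbb R^n$ be the closure of the set of their value vectors at the design points. The fit $\hat y(m)$ is a point of $K_m$ nearest to $y$, with ties broken by a fixed Borel rule. Write
$$r(m)=y-\hat y(m),\qquad RSS(m)=\|r(m)\|^2,\qquad L_n(m)=n^{-1}\|\hat y(m)-\mu\|^2 ,$$
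and $L_n^*=\min_m L_n(m)$. A rule $\bar m$ is *asymptotically optimal* if
$$L_n(\bar m)/L_n^*\to1\quad\text{in probability.}\tag{2}$$

For $t>0$, let $L_n(m,t)$ be the loss of the fit to the unobservable data $\mu+t\varepsilon$, and let $L_n^*(t)=\min_mL_n(m,t)$.

Both criteria use the gain from refitting after a perturbation $\xi$ of the data,
$$G(m,\xi)=\|y+\xi-\hat y(m)\|^2-\min_{\theta\in K_m}\|y+\xi-\theta\|^2 .\tag{3}$$

Assign the observations independently and uniformly to $V=V_n\ge2$ folds. For fold $j$, replace the observations in that fold by their fitted values, and multiply the remaining residuals by $V/(V-1)$. The resulting perturbation $\xi^{(j)}$ has coordinates $-r_i(m)$ inside the fold and $r_i(m)/(V-1)$ outside it, so its mean given $y$ is zero. With $\delta_V=\{V/(V-1)\}^{1/2}-1$, define
$$FCV_V(m)=\frac1n\Big[RSS(m)+\frac1{V\delta_V}\sum_{j=1}^VG(m,\xi^{(j)})\Big].\tag{4}$$
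For a linear model with leverages $p_{ii}$, the average of (4) over the assignments is
$$n^{-1}\sum_i[1+(2+\delta_V)p_{ii}]\,r_i^2 .$$
The original FCV criterion is the same expression with $p_{ii}$ in place of $\delta_V$.

The second criterion is a rotation invariant counterpart of (4). Let $W$ be a standard normal vector, independent of the data, and put
$$s_m^2=RSS(m)/n,\qquad h_n=\log(|M_n|\log n).$$
Let $\Delta_n$ consist of the powers of $2$ in $[1/(16n),1/8]$. Generalized full cross-validation is
$$GFCV(m)=\frac1n\min_{\delta\in\Delta_n}\Big[RSS(m)+\frac1\delta\,G\big(m,\,s_m\sqrt{2\delta+\delta^2}\;W\big)+\frac{s_m^2h_n}{\delta^3}\Big].\tag{5}$$
It takes $O(\log n)$ refits per model. It requires neither a separate variance estimate nor a measure of the complexity of a model. If $\sigma$ is known, one may put $s_m=\sigma$ instead.

Both formulas have a geometric explanation. The residual sum of squares for the data $\mu+t\varepsilon$, less $t^2\|\varepsilon\|^2$, is a concave function of $t$. It has a tangent at $t=1$ whose value at $t=0$ is $nL_n(m)$. The perturbations imitate a move from $t=1$ to $t=1+\delta$, and the criteria extrapolate the resulting secant to $t=0$.

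## 3 Asymptotic Optimality

Let $\tilde m$ minimize (5) and let $\hat m$ minimize (4). For $\tilde m$ we use the following conditions, with limits in probability and $0/0=0$:

(C1) The $e_i$ are standard normal.

(C2) $nL_n^*/h_n\to\infty$.

(C3) $L_n^*\to0$.

(C4) Either $s_m=\sigma$ is used in (5), or
$$c_n:=\max_{m\in M_n}\frac{[\varepsilon^T(\hat y(m)-\mu)]^2}{\|\varepsilon\|^2\,\|\hat y(m)-\mu\|^2}\to0 .$$

The first result holds at every noise level.

**Theorem 1.** *Assume (C1) and (C4). For every $\eta>0$ there are positive constants $C_\eta$ and $\kappa_\eta$, depending only on $\eta$, such that with probability tending to one*
$$L_n(\tilde m)\le(1+\eta)L_n^*(1+\gamma)+C_\eta\frac{\sigma^2h_n}{n\gamma^3}\tag{6}$$
*for all $\gamma\in[1/n,1]$ with $L_n^*(1+\gamma)\le\kappa_\eta\sigma^2$. If $s_m=\sigma$, the last restriction is unnecessary.*

Our main result removes the inflation of the noise from (6).

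**Theorem 2.** *Assume (C1), and let (C2) hold at $\sigma=1$. There are sets $E_n\subseteq[1,2]$, with Lebesgue measure tending to zero, that have the following property. For any sequence $\sigma_n\in[1,2]$ along which (C3) and (C4) hold, $\tilde m$ is asymptotically optimal in each of these cases:*

*(a) $\sigma_n\notin E_n$ for all large $n$.*

*(b) With probability tending to one, $L_n^*$ is attained by a model for which $K_m$ is convex.*

*(c) There are nonrandom models $m_n\in M_n$ and numbers $R_n$ such that $L_n^*/R_n\to1$ in probability and*
$$(\|\varepsilon\|^2-RSS(m_n))_+=O_P(nR_n).$$
*Moreover, for each $\eta>0$ there is $\beta>0$ such that, for all large $n$,*
$$P\{nL_n(m_n)>(1+\eta)nR_n+x\}\le e^{-\beta x},\qquad x\ge0.\tag{7}$$

Case (a) requires no structure of the models. Cases (b) and (c) restrict only the best model, and its competitors remain arbitrary. The sets $E_n$ depend on $\mu$ and on the list. They cannot be dispensed with.

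**Theorem 3.** *Let the errors be standard normal. There are lists of two finite models, and finite sets $\mathcal F_n$ of mean vectors, such that (C2), (C3) and $c_n\to0$ hold for every sequence of means in $\mathcal F_n$, and yet every selection rule $\bar m$, randomized or not, satisfies*
$$\liminf_{n\to\infty}\ \max_{\mu\in\mathcal F_n}P\{L_n(\bar m)>1.2\,L_n^*\}\ge0.09 .$$

We turn to the criterion (4) and to errors of unknown distribution. Put $H_n=\log(n|M_n|)$. Let $p(m)\ge1/n$ satisfy
$$\max_i(\theta_i-\theta_i')^2\le p(m)\|\theta-\theta'\|^2\qquad\text{for all }\theta,\theta'\in K_m .$$
For a subset of a linear model, the largest leverage of that model has this property. Let $D(m)\ge H_n$ be such that $K_m$ is covered by at most $e^{D(m)}$ Euclidean balls of radius $1/n$ with centres in $K_m$. The conditions are now:

(C1′) For a fixed $A$, $E\exp(|e_i|/A)\le2$ for all $i$. The distributions and variances of the $e_i$ may differ.

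(C5) In probability,
$$V\log^2n\ \max_{m\in M_n}\Big(1+\frac{D(m)}{nL_n(m)}\Big)\Big[\{p(m)D(m)\}^{1/6}+\Big(\frac{H_n}{nL_n(m)}\Big)^{1/2}\Big]\to0 .$$

**Theorem 4.** *Assume (C1′), and let (C5) hold at $\sigma=1$. Then, for every sequence $\sigma_n\in[1,2]$,*
$$L_n(\hat m)\le(1+o_P(1))\,L_n^*(1+\delta_V).\tag{8}$$
*If $V/\log n\to\infty$, there are sets $E_n\subseteq[1,2]$ of vanishing measure such that $\hat m$ is asymptotically optimal whenever $\sigma_n\notin E_n$ for all large $n$. In case (b) of Theorem 2 it suffices that $V\to\infty$, and no noise level is excluded.*

**Remarks on the assumptions.** Condition (C2) takes the place of Li's summability condition on the risks. Apart from a term $\log\log n$, it involves only the number of models and not their sizes. For example, all regressions on $s$ out of $p$ variables form a single nonlinear model, so choosing the size of a best subset involves at most $p+1$ models. Condition (C3) is Li's consistency condition.

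Condition (C4) excludes nearly saturated models when the variance is unknown. Suppose that all the $K_m$ are covered by a total of $N$ linear spaces of dimension at most $k$. Enlarge each space by $\mu$ and project $\varepsilon$ on it. A union bound for chi-square variables then gives $c_n\to0$ whenever $k+\log N=o(n)$. This covers best subset regression with an arbitrary design if the subset sizes satisfy $s\log p=o(n)$. It also covers step functions with $o(n/\log n)$ free jump points.

Under (C2), a union bound over the centres of the covering balls shows that $\max_mD(m)=o(n)$ also suffices for (C4). A model with $k$ parameters, whose range and Lipschitz constant are polynomially bounded in $n$, has $D(m)=O(k\log n+H_n)$. Its parameters need not be identifiable.

Condition (C5) holds with $V=\lceil\log^2n\rceil$ if, for some fixed $a,b>0$, we have $p(m)D(m)\le n^{-a}$ for all $m$ and, with probability tending to one,
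$$D(m)\le nL_n(m)\log^bn\quad\text{for all }m,\qquad nL_n^*\ge H_n\log^{2b+9}n .$$
For balanced linear models it allows dimensions up to about $\sqrt n$. Thus Theorem 4 does not contain Droge's theorem, which allows dimensions $o(n)$ and needs only finitely many moments.

All results concern global least squares fits. We make no claim about local minimizers, or about the unmodified FCV criterion.

## 4 Some Related Work

Massart (2007, Chapter 4) gives oracle inequalities for penalized least squares over nonlinear Gaussian models. They require a complexity bound for each model, and they compare the selected fit with approximation error plus penalty, up to a constant factor. Baraud, Giraud and Huet (2014) allow arbitrary estimators and an unknown variance. Their bound also has a constant factor, and it includes the cost of approximating each estimator by linear spaces. Neither result gives (2).

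Bellec and Zhang (2021) obtain oracle inequalities with leading constant one for tuning by Stein's unbiased risk estimate, assuming Lipschitz estimators and a known variance. Bellec (2026) analyses approximate leave-one-out cross-validation for general convex penalties. For discontinuous fits, Stein's formula acquires further terms; see Hansen and Sokol (2014), Tibshirani (2015) and Mikkelsen and Hansen (2018).

The cross-validation inequalities of van der Vaart, Dudoit and van der Laan (2006) apply to arbitrary estimators, but concern fits to a reduced sample. Lecué and Mitchell (2012) pass to the refitted estimator under a stability assumption. Luo and Barber (2024) prove limits on evaluating general black-box algorithms. Our results concern the realized loss of the fit to all the data, with the monotonicity of least squares taking the place of stability.

Perturbing the data to measure overfitting is an established idea. The closest precursors of (5) are the little bootstrap of Breiman (1992) and the generalized degrees of freedom of Ye (1998). Oliveira, Lei and Tibshirani (2021) construct from such perturbations an unbiased estimate of the risk at an inflated noise level. The criterion (4) is related to the resampling penalties of Arlot (2009), whose oracle inequalities are proved for regressograms. Wainwright (2025) refits to perturbed residuals to bound the loss of firmly nonexpansive estimators. Adding noise and extrapolating back goes back to Cook and Stefanski (1994). What is added here is the optimality of the selected, unperturbed fit without convexity or continuity, together with the necessity of an exceptional set.

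Several tools in the proofs are borrowed. Lemma 1 is the usual monotonicity along a regularization path. Lemma 2 applies the inequality of Maurey (1991). Chatterjee (2014) studied the loss of convex least squares through the maximum of an associated Gaussian process. Using convexity to control a derivative at most values of a parameter is standard for spin glasses (Panchenko, 2013). The moment comparison in Theorem 4 follows Chernozhukov, Chetverikov and Kato (2013) and Deng and Zhang (2020).

## Appendix: Proofs of the Theorems

Fix a model and put
$$T=K_m-\mu,\qquad v=\hat y(m)-\mu,\qquad \ell(t)=nL_n(m,t),\qquad \ell=\ell(1)=\|v\|^2 .$$
For $\lambda>0$ and $z\in\mathbb R^n$ let
$$J(\lambda,z)=\max_{\theta\in T}\{2z^T\theta-\lambda\|\theta\|^2\}.$$
The maximizers are the points of $T$ nearest to $z/\lambda$. In particular,
$$F:=J(1,\varepsilon)=2\varepsilon^Tv-\ell=\|\varepsilon\|^2-RSS(m),$$
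and
$$G(m,\xi)=\max_{\theta\in T}\{2(\varepsilon+\xi)^T(\theta-v)-\|\theta\|^2+\|v\|^2\}=J(1,\varepsilon+\xi)-F-2\xi^Tv .\tag{A1}$$
For $\delta>0$, put $u=\delta/(1+\delta)$ and $z=(\varepsilon+\xi)/(1+\delta)$. Then $J(1,\varepsilon+\xi)=(1+\delta)J(1-u,z)$, so
$$\frac{G(m,\xi)}\delta-F=\frac{J(1-u,z)-J(1,\varepsilon)}u-\frac{2\xi^Tv}\delta .\tag{A2}$$
Constants denoted by $C$ or $C_\eta$ may change from line to line.

**Lemma 1.** *For $0<\lambda'<\lambda$,*
$$\ell(1/\lambda)\le\frac{J(\lambda',\varepsilon)-J(\lambda,\varepsilon)}{\lambda-\lambda'}\le\ell(1/\lambda').$$
*Hence $\ell(t)$ is nondecreasing. If $T$ is convex, then $\ell(t)\le t^2\ell$ for $t\ge1$.*

*Proof.* The two inequalities follow by inserting the maximizer of each problem into the other.

Let $T$ be convex and let $v'$ be nearest to $t\varepsilon$. Then $(\varepsilon-v)^T(v'-v)\le0$ and $(t\varepsilon-v')^T(v-v')\le0$. Adding $t$ times the first inequality to the second gives $\|v'-v\|^2\le(t-1)v^T(v'-v)$. Therefore $\|v'\|\le t\|v\|$. ∎

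**Lemma 2.** *Let $Z$ and $Z'$ be standard normal vectors with any joint distribution. For $\lambda,a,x>0$,*
$$P\{J(\lambda+a,Z)>J(\lambda,Z')+8x/a\}\le e^{-x}.$$

*Proof.* Put $f_1=aJ(\lambda+a,\cdot)/4$ and $f_2=aJ(\lambda,\cdot)/4$. For all $z,z'$,
$$f_1(z)-f_2(z')\le\frac a4\sup_{\theta\in\mathbb R^n}\{2(z-z')^T\theta-a\|\theta\|^2\}=\frac{\|z-z'\|^2}4 .$$
Thus the geometric mean of $e^{f_1(z)-\|z\|^2/2}$ and $e^{-f_2(z')-\|z'\|^2/2}$ is at most $e^{-\|(z+z')/2\|^2/2}$. The Prékopa–Leindler inequality gives $Ee^{f_1(Z)}\,Ee^{-f_2(Z')}\le1$, as in Maurey (1991). By Cauchy–Schwarz, $Ee^{[f_1(Z)-f_2(Z')]/2}\le1$. Now apply Markov's inequality. ∎

Put $g(\delta)=G(m,\sqrt{2\delta+\delta^2}\,W)$.

**Lemma 3.** *Assume (C1) and $\sigma=1$. Let $0<\delta\le1/3$, $0<\eta<1$ and $x>0$. With probability at least $1-3e^{-x}$,*
$$(1-2\eta)\ell-\frac{20x}{\eta\delta^2}\le\frac{g(\delta)}\delta-F\le(1+2\eta)\ell(1+3\delta)+\frac{20x}{\eta\delta^2}.$$

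*Proof.* For $\xi=\sqrt{2\delta+\delta^2}\,W$, the vector $z$ in (A2) is standard normal. Apply Lemma 2 twice with $a=\eta u$. Outside an event of probability $2e^{-x}$,
$$J(1-u+\eta u,\varepsilon)-\frac{8x}{\eta u}\le J(1-u,z)\le J(1-u-\eta u,\varepsilon)+\frac{8x}{\eta u}.$$
We have $u\ge3\delta/4$ and $(1-2u)^{-1}\le1+3\delta$. By Lemma 1, the first term on the right of (A2) therefore lies between
$$(1-\eta)\ell-\frac{15x}{\eta\delta^2}\quad\text{and}\quad(1+\eta)\ell(1+3\delta)+\frac{15x}{\eta\delta^2}.$$
Given $y$, the variable $\xi^Tv$ is centred normal with variance at most $3\delta\ell$. Outside an event of probability $e^{-x}$,
$$2|\xi^Tv|/\delta\le2\sqrt{6x\ell/\delta}\le\eta\ell+6x/(\eta\delta).$$
Inserting these bounds in (A2) proves the lemma. ∎

The next lemma uses the fact that moving the data towards their fitted values leaves the fit unchanged.

**Lemma 4.** *Assume (C1) and $\sigma=1$. For $t>1$, $u=1-1/t$ and $\alpha>0$,*
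$$E\exp\{(\alpha-u)\ell(t)-uF/2\}\le E\exp(\alpha\ell).$$

*Proof.* Let $\pi(z)$ be the chosen point of $T$ nearest to $z$. Put $q(z)=\pi(tz)$ and
$$\Gamma(z)=z+uq(z)=(1-u)tz+uq(z).$$
For $\theta\in T$,
$$\|\Gamma-\theta\|^2-\|\Gamma-q\|^2=(1-u)(\|tz-\theta\|^2-\|tz-q\|^2)+u\|\theta-q\|^2 .$$
This is positive unless $\theta=q$, so $\pi(\Gamma(z))=q(z)$.

Adding the optimality inequalities at $tz$ and $tz'$ gives $(q(z)-q(z'))^T(z-z')\ge0$. Hence $\|\Gamma(z)-\Gamma(z')\|\ge\|z-z'\|$. The inverse of $\Gamma$ is thus 1-Lipschitz on its domain and does not increase Lebesgue measure. It follows that $\int\psi(\Gamma(z))\,dz\le\int\psi(z)\,dz$ for every Borel function $\psi\ge0$.

Take $\psi(z)=\exp(\alpha\|\pi(z)\|^2-\|z\|^2/2)$. With $q=q(\varepsilon)$ we obtain
$$E\exp\{\alpha\|q\|^2-u\varepsilon^Tq-u^2\|q\|^2/2\}\le E\exp(\alpha\ell).$$
Finally, $\|q\|^2=\ell(t)$, $2\varepsilon^Tq\le F+\ell(t)$ and $u^2\le u$. ∎

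### Proof of Theorem 1

Rescale so that $\sigma=1$, and write $h=h_n$. We may assume $\eta\le1/8$ and $h\ge1$.

Let $\mathcal T$ consist of $0$ and the powers of $2$ in $[1/n,1/2]$. Apply Lemma 3 with $x=3h$ to all models and all numbers $(1\pm\tau)\delta$, where $\delta\in\Delta_n$ and $\tau\in\mathcal T$. There are at most $C|M_n|\log^2n\le Ce^{2h}$ applications, so all the bounds hold with probability at least $1-Ce^{-h}\to1$. Their remainder terms are at most
$$b_\delta:=\frac{240h}{\eta\delta^2}\le\frac h{2\delta^3}+C_\eta h.\tag{A3}$$

Let $G_\delta$ denote the gain that appears in (5). By (A1), the function $a\mapsto G(m,aW)$ is convex, nonnegative and zero at $a=0$. It is therefore nondecreasing for $a\ge0$. Comparing the variances of the perturbations gives
$$G_\delta\ge g((1-\tau)\delta)\ \text{ if }s_m^2\ge1-\tau,\qquad G_\delta\le g((1+\tau)\delta)\ \text{ if }s_m^2\le1+\tau.\tag{A4}$$
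After subtracting $\|\varepsilon\|^2$, the bracket in (5) becomes
$$Q(m,\delta)=G_\delta/\delta-F+s_m^2h/\delta^3 .$$

(i) We first control $s_m$. We claim that, with probability tending to one, every model has a number $\tau_-\in\mathcal T$ with
$$s_m^2\ge1-\tau_-,\qquad\tau_-\le\eta,\qquad\tau_-F\le\eta(\ell+1),$$
and every model with $\ell\le n\eta^2/100$ has a number $\tau_+\in\mathcal T$ with
$$s_m^2\le1+\tau_+,\qquad\tau_+\le\eta,\qquad\tau_+F\le\eta(\ell+1).$$

If $s_m=\sigma$, take $\tau_\pm=0$. Otherwise $s_m^2=1+\zeta-F/n$, where $\zeta=\|\varepsilon\|^2/n-1=O_P(n^{-1/2})$. On the event $\|\varepsilon\|^2\le2n$ we have $|F+\ell|\le3\sqrt{c_nn\ell}$. The positive and negative parts of $F$ therefore satisfy
$$F_+\le3\min\{\sqrt{c_nn\ell},\,c_nn\},\qquad F_-\le\ell+3\sqrt{n\ell}.$$
Every $a\in[0,1/2]$ has some $\tau\in\mathcal T$ with $a\le\tau\le2a+2/n$. With probability tending to one we can thus take, for all the models in question,
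$$\tau_-\le2|\zeta|+2/n+2F_+/n\le\eta,\qquad\tau_+\le2|\zeta|+2/n+2F_-/n\le\eta .$$
Both products $\tau_\pm F$ are then at most
$$3(2|\zeta|+2/n)\sqrt{c_nn\ell}+18c_n\ell=o_P(1)(\ell+1),$$
uniformly in $m$. This proves the claim.

(ii) For every model and every $\delta\in\Delta_n$, (A4) and Lemma 3 give
$$G_\delta/\delta\ge(1-\tau_-)[F+(1-2\eta)\ell-b_\delta].$$
Since $s_m^2\ge1/2$, it follows from (A3) and (i) that
$$Q(m,\delta)\ge(1-4\eta)\ell-C_\eta h.\tag{A5}$$

(iii) Let $\gamma\in[1/n,1]$, and let $m$ attain $L_n^*(1+\gamma)$. Unless $s_m=\sigma$, suppose that $L_n^*(1+\gamma)\le\eta^2/100$. By Lemma 1, the second part of (i) applies to $m$.

Choose $\delta\in\Delta_n$ with $\gamma/16<\delta\le\gamma/8$, so that $3(1+\tau_+)\delta\le\gamma$. By (A4) and Lemma 3,
$$G_\delta/\delta\le(1+\tau_+)[F+(1+2\eta)\ell(1+\gamma)+b_\delta].$$
Consequently
$$Q(m,\delta)\le(1+5\eta)\,nL_n^*(1+\gamma)+C_\eta h/\gamma^3.\tag{A6}$$

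The model $\tilde m$ minimizes $\min_\delta Q(m,\delta)$. Combining (A5) for $\tilde m$ with (A6), and renaming $\eta$, gives (6). ∎

### Proof of Theorem 2

By Lemma 1, (C2) holds along every sequence $\sigma_n\in[1,2]$. Put
$$\gamma_n=\{h_n/(nL_n^*)\}^{1/4}.$$
Then $\gamma_n\to0$ in probability, and (C3) gives $\gamma_n\ge1/n$ with probability tending to one. For this choice of $\gamma$, the remainder in (6) is $C_\eta\sigma^2\gamma_nL_n^*$. It therefore suffices to prove that
$$L_n^*(1+\gamma_n)/L_n^*\to1\quad\text{in probability.}\tag{A7}$$
Together with (C3), this also verifies the restriction on $\gamma$ in Theorem 1.

(a) Fix $e$. Let $\varphi(\sigma)$ be $n$ times the smallest loss for the data $\mu+\sigma e$. By Lemma 1, $\varphi$ is nondecreasing. For $0<\eta\le1$, call $\sigma\in[1,2]$ *bad* if the ratio in (A7) exceeds $1+\eta$ or is undefined at that noise level.

Suppose that $\varphi(1)>0$. For $j\ge0$ put
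$$A_j=(1+\eta)^j\varphi(1),\qquad t_j=\inf\{t:\varphi(t)\ge A_{j+1}\}.$$
If $\sigma$ is bad and $A_j\le\varphi(\sigma)<A_{j+1}$, then
$$\sigma\le t_j\le\sigma(1+\gamma_n)\le\sigma+2(h_n/A_j)^{1/4}.$$
The bad set therefore has measure at most
$$2\sum_{j\ge0}(h_n/A_j)^{1/4}\le X_n/\eta,\qquad X_n:=C\{h_n/\varphi(1)\}^{1/4}.\tag{A8}$$
Put $X_n=\infty$ if $\varphi(1)=0$.

By (C2), $\omega_n:=E\min(1,X_n)\to0$. Fubini's theorem gives
$$\int_1^2P\{\sigma\text{ is bad}\}\,d\sigma\le\omega_n/\eta .$$
Take $\eta=\omega_n^{1/3}$, and let $E_n$ be the set on which the integrand exceeds $\omega_n^{1/3}$. Its measure is at most $\omega_n^{1/3}$, and (A7) holds along every sequence outside it.

(b) By Lemma 1, the ratio in (A7) lies between $1$ and $(1+\gamma_n)^2$ with probability tending to one.

(c) Rescale so that $\sigma=1$, which preserves the hypotheses. Choose nonrandom $t_n>1$ with $t_n\to1$ and $P\{1+\gamma_n\le t_n\}\to1$. Put $u_n=1-1/t_n$.

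Fix $\eta>0$ and let $\alpha=\beta/2$. For the model $m_n$, (7) implies
$$Ee^{\alpha\ell}\le2e^{\alpha(1+\eta)nR_n}.$$
Lemma 4 and Markov's inequality give
$$(\alpha-u_n)\ell(t_n)\le\alpha(1+\eta)nR_n+u_nF_+/2+O_P(1).$$
Here $u_n\to0$, $F_+=O_P(nR_n)$, and $nR_n\to\infty$ by (C2). Thus, with probability tending to one,
$$L_n^*\le L_n^*(1+\gamma_n)\le L_n(m_n,t_n)\le(1+2\eta)R_n .$$
Since $\eta$ is arbitrary and $L_n^*/R_n\to1$, this proves (A7). ∎

### Proof of Theorem 3

Let $k=\lfloor\sqrt n\rfloor$ and take orthonormal vectors $b_0,\dots,b_k$ in $\mathbb R^n$. Define $a$ by $k\Phi(-a)=1$, where $\Phi$ is the standard normal distribution function. Then $a^2\sim\log n$.

For $s\in\{-1,1\}^k$ put $\theta_s=a\sum_{j=1}^ks_jb_j$. The two models and the set of means are
$$K_\pm=\Big\{\theta_s:\prod_js_j=\pm1\Big\},\qquad\mathcal F_n=\{ab_0+\theta_s:s\in\{-1,1\}^k\}.$$
A fit with $d$ wrong signs has loss $a^2(1+4d)/n$. This gives (C2) and (C3). Also $c_n\to0$, because every vector $\hat y(m)-\mu$ lies in a fixed space of dimension $k+1$.

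Let $z_j=b_j^Ty$, and let $j_0$ minimize $|z_j|$ over $1\le j\le k$. One model is fitted by the signs of the $z_j$. The other is fitted by the same signs with the sign at $j_0$ reversed. Selecting the better model therefore amounts to guessing $s_{j_0}$.

Give $s$ the uniform prior. Conditionally on $y$, any guess is wrong with probability at least $(1+e^{2a|z_{j_0}|})^{-1}$. Since $\Phi(-a+x/a)/\Phi(-a)\to e^x$, we have $kP\{|z_j|\le1/a\}\to e-e^{-1}$. The lower limit of the probability of selecting the worse model is thus at least
$$\frac{1-\exp(-e+e^{-1})}{1+e^2}>0.10 .$$

The number of $z_j$ with the wrong sign is binomial with mean one. It exceeds $4$ with probability at most $1/5!<0.01$. When it is at most $4$, the ratio of the two losses is at least $21/17>1.2$. The assertion follows because a maximum over $\mu$ is at least the prior average. ∎

### Proof of Theorem 4

By Lemma 1, (C5) holds along every sequence $\sigma_n\in[1,2]$. It implies $\max_mp(m)D(m)\to0$ and $V\le n$ for large $n$. Constants may now depend on $A$.

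Fix a model and a fold. Write $p=p(m)$, $D=D(m)$, $H=H_n$ and $\delta=\delta_V$, and note that $1/(2V)\le\delta\le1/V$. Let $w_i=-1$ inside the fold and $w_i=1/(V-1)$ outside it. The $w_i$ are independent and centred, with $|w_i|\le1$ and $E(1+w_i)^2=(1+\delta)^2$.

Let $\circ$ denote the coordinatewise product. The perturbation is $\xi=w\circ\varepsilon-w\circ v$. Put
$$z=(\varepsilon+w\circ\varepsilon)/(1+\delta),\qquad u=\delta/(1+\delta).$$
The coordinates of $z$ are independent, have the same first two moments as those of $\varepsilon$, and satisfy $|z_i|\le2|\varepsilon_i|$.

For $x\in\{\varepsilon,z\}$, let $\bar x$ be $x$ with its coordinates clipped to $[-B,B]$, where $B=C\log n$. If $C$ is large enough, then $E\|x-\bar x\|\le1$, and the event
$$\Omega_0=\{\max_i|\varepsilon_i|\le B/2\}$$
has probability tending to one. On $\Omega_0$ we have $x=\bar x$.

Each deviation bound below holds on $\Omega_0$ outside an event of probability $Ce^{-2H}$. Since $V|M_n|e^{-2H}\to0$, they hold for all models and folds together with probability tending to one.

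(i) *Localization.* Apply Hoeffding's inequality to $\bar x$ at the centres of the covering balls, shifted by $-\mu$. Using $\|E\bar x\|\le1$ and $\|\bar x\|\le B\sqrt n$, we obtain
$$|x^T\theta|\le CB\sqrt D\,(\|\theta\|+1),\qquad\theta\in T,\ x\in\{\varepsilon,z\}.\tag{A9}$$
Next condition on $\varepsilon$ and apply the same inequality to $w$. Since $\|v\circ(\theta-v)\|\le\sqrt p\,\|v\|\,\|\theta-v\|$ and $p\ge1/n$, this gives
$$|(w\circ v)^T(\theta-v)|\le C\sqrt{pD}\,\|v\|(\|\theta-v\|+1),\qquad\theta\in T,\tag{A10}$$
and
$$|(w\circ\varepsilon)^Tv|\le CB\sqrt H\,\|v\|.\tag{A11}$$

Let $d=\min_{\theta\in T}\|\theta\|$. Comparing with a point of norm $d$ and using (A9), we see that the maximizers of $J(\lambda,x)$, for $1/2\le\lambda\le1$, have norm at most $C(d+B\sqrt D)$. This applies in particular to $v$.

The objective in (A1) is zero at $\theta=v$. By (A9) and (A10), it is negative when $\|\theta\|$ exceeds a sufficiently large multiple of $d+B\sqrt D$. All these maximizers therefore lie in a ball of nonrandom radius
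$$\rho=C(d+B\sqrt D).$$
By (A1) and (A10),
$$|G(m,\xi)-G(m,w\circ\varepsilon)|\le C\sqrt{pD}\,\rho^2.\tag{A12}$$

(ii) *Concentration.* Let $\Theta$ be the set of shifted centres with norm at most $\rho+1$, and put
$$U(x)=\max_{\theta\in\Theta}\{2x^T\theta-(1-u)\|\theta\|^2\}.$$
By (i), $|J(1-u,x)-U(x)|\le C\rho$ for $x\in\{\varepsilon,z\}$. The function $U$ is convex, with Lipschitz constant $\Lambda=2(\rho+1)$.

The inequality of Talagrand (1996), centred at the mean, applies to any convex $\Lambda$-Lipschitz function of independent variables in $[-B,B]$. It gives
$$P\{|U(\bar x)-EU(\bar x)|>\Lambda Bt\}\le Ce^{-t^2/C},\qquad t>0 .$$
Since $|EU(\bar x)-EU(x)|\le\Lambda$, we conclude that
$$|J(1-u,x)-EU(x)|\le CB\rho\sqrt H,\qquad x\in\{\varepsilon,z\}.\tag{A13}$$

(iii) *Comparison of the means.* Fix $\theta^0\in\Theta$. Every $\theta\in\Theta$ satisfies $\|\theta-\theta^0\|\le4\rho$, and hence $\max_i|\theta_i-\theta_i^0|\le b:=4\rho\sqrt p$.

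Put $\beta=D^{1/3}p^{-1/6}/\rho$, so that $\beta b=4(pD)^{1/3}\to0$ uniformly in $m$. Define
$$S(x)=\beta^{-1}\log\sum_{\theta\in\Theta}\exp\big(\beta\{2x^T\theta-(1-u)\|\theta\|^2\}\big).$$
Then $0\le S-U\le D/\beta$.

Let $N_i(x)$ be the average of $|\theta_i-\theta^0_i|^3$ with weights proportional to the terms of this sum. The third derivative $\partial_i^3S$ is $8\beta^2$ times the third central moment of $\theta_i$ under these weights. Hence
$$|\partial_i^3S|\le64\beta^2N_i,\qquad\sum_iN_i\le16\rho^2b .$$
Changing $x_i$ by $t$ multiplies $N_i(x)$ by a factor between $e^{-4\beta b|t|}$ and $e^{4\beta b|t|}$.

For $0\le s\le1$, let $X^s$ have independent coordinates, the $i$-th having the law of $z_i$ with probability $s$ and that of $\varepsilon_i$ otherwise. The derivative of $ES(X^s)$ in $s$ is the sum over $i$ of the change in expectation when the law of coordinate $i$ is switched from that of $\varepsilon_i$ to that of $z_i$.

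Expand $S$ in coordinate $i$ about zero. The terms up to second order cancel, because the moments agree. Let $X^{s,i}$ be $X^s$ with coordinate $i$ set to zero. By (C1′) and $\beta b\to0$, the remainder is at most $C\beta^2EN_i(X^{s,i})$. Moreover, by independence,
$$EN_i(X^s)\ge EN_i(X^{s,i})\;Ee^{-4\beta b|X_i^s|}\ge EN_i(X^{s,i})/C .$$
The derivative is therefore at most $C\beta^2\rho^2b$ in absolute value. It follows that
$$|EU(z)-EU(\varepsilon)|\le D/\beta+C\beta^2\rho^2b\le C(pD)^{1/6}\rho\sqrt D\le C(pD)^{1/6}\rho^2.\tag{A14}$$

(iv) *Conclusion.* Apply (A2) to the perturbation $w\circ\varepsilon$ and use (A11)–(A14). We obtain
$$\Big|\frac{G(m,\xi)}\delta-F-\frac{J(1-u,\varepsilon)-J(1,\varepsilon)}u\Big|\le CV\big[(pD)^{1/6}\rho^2+B\rho\sqrt H\big].$$
Since $d^2\le\ell$, we have $\rho^2\le C(\ell+D)\log^2n$. By (C5), the right side is $o_P(1)\ell$, uniformly over models and folds.

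Average over the folds and apply Lemma 1. Uniformly in $m$,
$$(1-o_P(1))L_n(m)\le FCV_V(m)-n^{-1}\|\varepsilon\|^2\le(1+o_P(1))L_n(m,1+\delta).$$
This proves (8). The assertion for a convex best model follows from Lemma 1.

For the exceptional sets, repeat part (a) of the proof of Theorem 2 with $\delta$ in place of $\gamma_n$. Each level $A_j\le\varphi(2)$ contributes measure at most $2\delta\le2/V$ to the bad set. The bound (A8) therefore holds with
$$X_n=CV^{-1}\{1+\log[\varphi(2)/\varphi(1)]\}.$$
A point of $T$ nearest to $2e$ has norm at most $d+4\|e\|$, so
$$\varphi(2)^{1/2}\le\varphi(1)^{1/2}+4\|e\| .$$
With probability tending to one, $\varphi(1)\ge1$ by (C5), and $\|e\|\le n$. Thus $X_n=O_P(V^{-1}\log n)\to0$, and the construction of $E_n$ applies unchanged. ∎
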